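\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{times}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\numberwithin{equation}{section}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A Simple Proof of the Chi-square Limit of Adjusted Empirical Likelihood for Long-memory Time Series Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Piyadi Gamage, Ning and Gupta (2016) proposed an adjusted empirical likelihood ratio statistic for autoregressive fractionally integrated moving average (ARFIMA) models and gave its chi-square limit. In this paper, we give a short self-contained proof of that theorem. One integral estimate and the orthogonality of the Fourier transforms of the noise reduce the problem to white noise. Explicit weights then bound the statistic by a quadratic form from both sides. The proof uses neither the Whittle estimator, nor a Lagrange multiplier, nor any estimate of the dependence between different periodogram ordinates of the series. It covers the whole range $-1/2<d<1/2$. For independent, identically distributed noise with a finite fourth moment, the same argument shows that the stated limit holds exactly when the fourth cumulant is zero, as it is for Gaussian noise.\\

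\noindent \textbf{Keywords}: Adjusted empirical likelihood; ARFIMA models; Bartlett approximation; Periodogram; Whittle's likelihood; Wilks' theorem.
\end{abstract}

\section{Introduction}
\noindent
Owen (1988, 1990) showed that the empirical likelihood (EL) ratio statistic for independent observations has a chi-square limit. Monti (1997) carried the method over to short-memory time series by applying it to the estimating equations of Whittle (1953), with periodogram ordinates in the role of observations. Under long memory the ordinates at the lowest frequencies remain dependent in the limit (Hurvich and Beltrao, 1993). Nordman and Lahiri (2006) developed a frequency domain EL for short- and long-memory linear processes with eight moments, and Yau (2012) extended Monti's statistic to ARFIMA models. Chen et al.\ (2008) introduced the adjusted empirical likelihood (AEL), in which one artificial observation makes the constraints feasible for every sample. Piyadi Gamage et al.\ (2016) applied this adjustment to Yau's statistic, and their Theorem 1 states that the limit remains chi-square. Their argument bounds a Lagrange multiplier and expands it around the Whittle estimator. It treats the estimating functions as independent, and it quotes the asymptotic normality of that estimator and the consistency of a covariance estimator.

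The dependence can be handled rigorously by the Bartlett approximation, which replaces the normalized periodogram of the series by the periodogram of the noise; see Hannan (1973) and Robinson (1995b). The work closest to ours is Giraitis and Koul (2013), who obtained sharp bounds for this approximation in weighted sums. They expand the variance of the error as a double sum over frequencies, and control it by estimates for the covariances of Fourier transforms at all pairs of frequencies. These estimates extend Theorem 2 of Robinson (1995a) and are proved in Giraitis et al.\ (2012). For the passage from the estimating functions to the likelihood ratio, Hjort et al.\ (2009) used convex duality, and Peng and Schick (2013, Lemma 5.2) gave a deterministic inequality by analyzing the multiplier. Namkoong (2026) worked directly with tilted weights and a conjugate bound.

In this paper, we prove the theorem of Piyadi Gamage et al.\ (2016) from first principles. The main observation is that pairs of frequencies need not be considered. The leading error in the Bartlett approximation is linear in the Fourier transforms of the noise. These are exactly orthonormal, so the variance of that error is bounded by a sum over single frequencies, and one elementary integral bounds every term. The likelihood ratio is then handled by the inequality of arithmetic and geometric means and one explicit choice of weights. The rest of the paper is organized as follows. Section 2 describes the model and the estimating functions. Section 3 defines the AEL statistic and states the results. Section 4 contains a discussion, and complete proofs are given in the Appendix.

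\section{Empirical Likelihood for ARFIMA Models}
Let $Z_t$ be the stationary ARFIMA$(p,d,q)$ process
\begin{equation}
\Phi(B)(1-B)^dZ_t=\sigma\,\Theta(B)\eps_t,\qquad -\tfrac12<d<\tfrac12,\quad \sigma>0, \label{model}
\end{equation}
where $B$ is the backward shift, $\Phi(z)=1-\phi_1z-\dots-\phi_pz^p$ and $\Theta(z)=1+\theta_1z+\dots+\theta_qz^q$. As usual, $\Phi$ and $\Theta$ have no common zero and no zero in $|z|\le1$, and the parameters are not redundant: $\deg\Phi=p$ or $\deg\Theta=q$. The $\eps_t$ are independent and identically distributed (i.i.d.) with mean $0$, variance $1$ and finite fourth cumulant $\kappa=\E\eps_t^4-3$. The parameter is $\beta=(\phi_1,\dots,\phi_p,\theta_1,\dots,\theta_q,d,\sigma^2)'$, of dimension $k=p+q+2$. Everything below is evaluated at its true value.

The transfer function and the spectral density are
\[
A(\lambda)=(1-e^{i\lambda})^{-d}\,\frac{\Theta(e^{i\lambda})}{\Phi(e^{i\lambda})},\qquad g(\lambda)=\frac{\sigma^2}{2\pi}|A(\lambda)|^2 .
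\]
Thus $Z_t=\sigma\sum_{l\ge0}b_l\eps_{t-l}$, where $A(\lambda)=\sum_{l\ge0}b_le^{il\lambda}$ in $L^2$. Given $Z_1,\dots,Z_T$, put $n=\lfloor(T-1)/2\rfloor$ and $\omega_j=2\pi j/T$. The periodogram ordinates are
\[
I(\omega_j)=\frac1{2\pi T}\Big|\sum_{t=1}^TZ_te^{it\omega_j}\Big|^2,\qquad j=1,\dots,n.
\]
Subtracting the sample mean does not change them. Whittle's estimating functions are
\begin{equation}
\psi_j=\Big\{\frac{I(\omega_j)}{g(\omega_j)}-1\Big\}h_j,\qquad h_j=h(\omega_j),\qquad h(\lambda)=\frac{\partial\ln g(\lambda)}{\partial\beta}. \label{psi}
\end{equation}
For $x_1,\dots,x_N\in\mathbb R^k$, the EL ratio statistic is
\begin{equation}
W(x_1,\dots,x_N)=-2\ln\sup\Big\{\prod_{j=1}^NNp_j:\ p_j\ge0,\ \sum_{j=1}^Np_j=1,\ \sum_{j=1}^Np_jx_j=0\Big\}, \label{EL}
\end{equation}
with the value $+\infty$ if the constraints cannot be met. The statistic of Yau (2012) is $W(\psi_1,\dots,\psi_n)$.

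\section{Adjusted Empirical Likelihood for ARFIMA Models}
Following Chen et al.\ (2008) and Piyadi Gamage et al.\ (2016), define
\begin{equation}
\psi_{n+1}=-\frac{a_n}{n}\sum_{j=1}^n\psi_j,\qquad W^*(\beta)=W(\psi_1,\dots,\psi_{n+1}). \label{AEL}
\end{equation}
Their choice is $a_n=\max(1,\ln(n)/2)$, and we allow any constants $0<a_n=o(n)$. The positive weights proportional to $(1,\dots,1,n/a_n)$ are feasible. Hence $W^*(\beta)$ is finite and agrees with its Lagrange form $2\sum_{j=1}^{n+1}\ln(1+\xi'\psi_j)$, which we shall not need.

Piyadi Gamage et al.\ (2016) take $0<d<1/2$ and a compact parameter set, and they assume conditions (A.1)--(A.6) of Fox and Taqqu (1986), whose setting is Gaussian. Their theorem is the following, for which the assumptions of Section 2 suffice.

\begin{thm}\label{t1}
Let $Z_t$ be the ARFIMA$(p,d,q)$ process \eqref{model} with Gaussian noise. Then $W^*(\beta)\xrightarrow{d}\chi^2_k$ as $T\to\infty$.
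\end{thm}

The law of the noise is not specified in their statement, and their simulations include non-Gaussian noise. We therefore also treat the general case. The condition $\E\eps_t^4<\infty$ corresponds to the finite variance of $\psi_j$ assumed in their proof.

\begin{thm}\label{t2}
Let $Z_t$ be the ARFIMA$(p,d,q)$ process \eqref{model} with i.i.d.\ noise of finite fourth cumulant $\kappa$. Then
\[
W^*(\beta)\xrightarrow{d}\chi^2_{k-1}+(1+\kappa/2)\chi^2_1,
\]
where the two chi-square variables are independent. In particular, $W^*(\beta)\xrightarrow{d}\chi_k^2$ if and only if $\kappa=0$.
\end{thm}

Both proofs are in the Appendix. Theorem \ref{t1} follows from three lemmas, none of which uses normality. Theorem \ref{t2} needs one further computation, which concerns the noise alone.

\section{Discussion}
Long memory enters the proof through the integral in Lemma \ref{l1}, which converges because $|d|<1/2$. That lemma is a single-frequency estimate of the kind found in Robinson (1995a,b). The decomposition used in Lemma \ref{l2} is the classical one, and the variance bound for quadratic forms used there is standard. The saving comes from applying that bound to the cross term alone, where orthonormality evaluates the double sum exactly. This gives an error of the same order as in Lemma 2.1 of Giraitis and Koul (2013), without their estimates for pairs of frequencies.

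In Lemma \ref{l3}, the lower bound is weak duality and the upper bound uses the weights of Euclidean likelihood (Owen, 2001), in the spirit of Namkoong (2026). Since the weights are written down, no convex hull condition has to be checked. The artificial observation is absorbed in the same perturbation step as the Bartlett error; a step of this kind appears in Peng and Schick (2013, Section 6). Omitting $\psi_{n+1}$ from the proof gives both theorems for the unadjusted statistic as well.

Nordman and Lahiri (2006, Section 6) pointed out that joint EL inference on $\sigma^2$ and the other parameters requires $\kappa=0$. Theorem \ref{t2} shows that the adjustment does not remove this requirement. The approximation by cosine polynomials in its proof is a classical device; see Brockwell and Davis (1991, Section 10.8).

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
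Throughout, $C$ denotes a positive constant that does not depend on $T$ or $j$, and sums over $j$ run from $1$ to $n$ unless stated otherwise. Write $\|\lambda\|$ for the distance from $\lambda$ to $2\pi\mathbb Z$. The formula for $A$ gives
\begin{equation}
C^{-1}\|\lambda\|^{-d}\le|A(\lambda)|\le C\|\lambda\|^{-d},\qquad |dA(\lambda)/d\lambda|\le C\|\lambda\|^{-d-1}. \label{A}
\end{equation}
With $z=e^{i\lambda}$, the coordinates of $h(\lambda)$ are
\[
2\re\frac{z^m}{\Phi(z)}\ \ (1\le m\le p),\qquad 2\re\frac{z^m}{\Theta(z)}\ \ (1\le m\le q),\qquad -2\ln|1-z|,\qquad \sigma^{-2}.
\]
So $h$ is continuous on $(0,\pi]$ and $|h(\lambda)|\le C\ln(2\pi/\lambda)$ there. By dominated convergence of Riemann sums,
\begin{equation}
\max_j|h_j|\le C\ln T,\qquad \frac1n\sum_jh_jh_j'\to\Sigma:=\frac1\pi\int_0^\pi h(\lambda)h(\lambda)'\,d\lambda. \label{h}
\end{equation}

The matrix $\Sigma$ is positive definite. Indeed, suppose that a linear combination of the coordinates vanishes. The only unbounded coordinate must have coefficient zero. Then $P_1/\Phi+P_2/\Theta$ has constant real part on the unit circle, where $P_1$ and $P_2$ are the polynomials formed from the first $p$ and the next $q$ coefficients. This function is analytic on the closed disc and vanishes at $0$, so it is zero, and so is the coefficient of $\sigma^{-2}$. By coprimality, $\Phi$ divides $P_1$ and $\Theta$ divides $P_2$. Since $P_1(0)=P_2(0)=0$, and $\deg P_1\le\deg\Phi$ or $\deg P_2\le\deg\Theta$, both polynomials vanish.

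Let $\mathcal H$ be the closed complex linear span of the $\eps_t$ in $L^2$, and define
\[
u_j=\frac1{\sqrt T}\sum_{t=1}^T\eps_te^{it\omega_j},\qquad r_j=\frac{1}{\sigma\sqrt T A(\omega_j)}\sum_{t=1}^TZ_te^{it\omega_j}-u_j,\qquad \psi_j^0=(|u_j|^2-1)h_j .
\]
The $u_j$ are orthonormal in $\mathcal H$. Since $I(\omega_j)/g(\omega_j)=|u_j+r_j|^2$,
\begin{equation}
\psi_j-\psi_j^0=\{2\re(r_j\bar u_j)+|r_j|^2\}h_j. \label{dec}
\end{equation}

\begin{lem}\label{l1}
For $1\le j\le n$, we have $|\E r_j\bar u_j|+\E|r_j|^2\le C(\ln T)/j$.
\end{lem}
\begin{proof}
Write $\omega=\omega_j$, $\rho(\lambda)=A(\lambda)/A(\omega)-1$ and $D(\lambda)=T^{-1/2}\sum_{t=1}^Te^{it(\omega-\lambda)}$. The isometry $\eps_t\mapsto e^{-it\lambda}$ from $\mathcal H$ to $L^2(d\lambda/2\pi)$ sends $Z_t$ to $\sigma e^{-it\lambda}A(\lambda)$. It therefore sends $u_j$ to $D$ and $r_j$ to $\rho D$, and
\[
|\E r_j\bar u_j|+\E|r_j|^2\le\frac1{2\pi}\int_{-\pi}^\pi(|\rho|+|\rho|^2)|D|^2\,d\lambda,\qquad |D(\lambda)|^2\le\min\Big(T,\frac{\pi^2}{Ty^2}\Big),
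\]
where $y=\|\lambda-\omega\|$. On the arc $y\le\omega/2$ we have $\omega/2\le\|\lambda\|\le3\omega/2$, so \eqref{A} gives $|\rho|\le Cy/\omega\le C$. This arc contributes at most
\[
\frac C\omega\int_0^\pi\min\Big(Ty,\frac1{Ty}\Big)dy\le\frac{C\ln T}{T\omega}.
\]
On the rest of $[-\pi,\pi]$ we have $\omega+|\lambda|\le2\omega+y\le5y$, and \eqref{A} gives $|\rho|+|\rho|^2\le C(1+|\lambda/\omega|^{-2d})$. With $\lambda=\omega x$, this part contributes at most
\[
\frac C{T\omega}\int_{-\infty}^\infty\frac{1+|x|^{-2d}}{(1+|x|)^2}\,dx .
\]
The last integral is finite because $|d|<1/2$, and $T\omega=2\pi j$.
\end{proof}

\begin{lem}\label{l2}
We have $\sum_j(\psi_j-\psi_j^0)=O_p(\ln^3T)$ and $\sum_j|\psi_j-\psi_j^0|^2=O_p(\ln^6T)$.
\end{lem}
\begin{proof}
We first show that, for arbitrary $\zeta_1,\dots,\zeta_n\in\mathcal H$,
\begin{equation}
\Var\Big(\sum_j\zeta_j\bar u_j\Big)\le C\sum_j\E|\zeta_j|^2, \label{key}
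\end{equation}
where $\Var X=\E|X-\E X|^2$. Write $\zeta_j=\sum_s\zeta_{js}\eps_s$ and $u_j=\sum_tu_{jt}\eps_t$. By truncation and Fatou's lemma, we may take these sums to be finite. Then $\sum_j\zeta_j\bar u_j=\sum_{s,t}m_{st}\eps_s\eps_t$ with $m_{st}=\sum_j\zeta_{js}\bar u_{jt}$. The products $\eps_s\eps_t$, $s\le t$, are uncorrelated, so the variance is
\[
\sum_{s<t}|m_{st}+m_{ts}|^2+(2+\kappa)\sum_s|m_{ss}|^2\le C\sum_{s,t}|m_{st}|^2 .
\]
Orthonormality of the $u_j$ gives $\sum_t|m_{st}|^2=\sum_j|\zeta_{js}|^2$. Summing over $s$ proves \eqref{key}.

Put $R=\sum_j|r_j|^2$. By Lemma \ref{l1}, both $\E R$ and $\sum_j|\E r_j\bar u_j|$ are at most $C\ln^2T$. Let $c_j$ be a fixed coordinate of $h_j$, so that $|c_j|\le C\ln T$. By \eqref{key} with $\zeta_j=c_jr_j$,
\[
\E\Big|\sum_jc_jr_j\bar u_j\Big|\le C\ln T\,\Big\{\sum_j|\E r_j\bar u_j|+(\E R)^{1/2}\Big\}\le C\ln^3T.
\]
Also $\E|\sum_jc_j|r_j|^2|\le C\ln T\cdot\E R\le C\ln^3T$, so \eqref{dec} gives the first claim. Next, \eqref{key} with a single nonzero term and the Cauchy--Schwarz inequality give $\E|r_j\bar u_j|^2\le C\,\E|r_j|^2$. By \eqref{dec},
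\[
\sum_j|\psi_j-\psi_j^0|^2\le C\ln^2T\,\Big\{\sum_j|r_j\bar u_j|^2+R^2\Big\}=O_p(\ln^6T).\qedhere
\]
\end{proof}

\begin{lem}\label{l3}
Let $x_1,\dots,x_N\in\mathbb R^k$, $S=\sum_{j=1}^Nx_j$ and $V=\sum_{j=1}^Nx_jx_j'$, with $V$ invertible. Put $Q=S'V^{-1}S$, $t_j=x_j'V^{-1}S$ and $\tau=\max_j|t_j|$. If $\tau\le1/2$, then
\[
|W(x_1,\dots,x_N)-Q|\le2\tau Q.
\]
\end{lem}
\begin{proof}
Here sums and products run from $1$ to $N$. The definitions give $\sum t_jx_j=S$ and $\sum t_j=\sum t_j^2=Q$. We use the inequality $|\ln(1+t)-t+t^2/2|\le\tau t^2$ for $|t|\le\tau$.

Any feasible weights satisfy $\sum p_j(1+t_j)=1$. By the inequality of arithmetic and geometric means, $\prod Np_j(1+t_j)\le1$. Hence
\[
W\ge2\sum\ln(1+t_j)\ge2Q-Q-2\tau Q.
\]
Conversely, the weights $p_j=(1-t_j)/(N-Q)$ are positive, sum to one and satisfy $\sum p_jx_j=0$. Hence
\[
W\le-2\sum\ln(1-t_j)+2N\ln(1-Q/N)\le(2Q+Q+2\tau Q)-2Q.\qedhere
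\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t1}]
For Gaussian noise, the real and imaginary parts of $u_1,\dots,u_n$ are uncorrelated $N(0,1/2)$ variables. So the $|u_j|^2$ are independent standard exponential variables. The $\psi_j^0$ are therefore independent, with mean zero and covariance $h_jh_j'$, and $\sum_j\E|\psi_j^0|^4\le Cn\ln^4T=o(n^2)$. By \eqref{h}, Lyapunov's theorem, Chebyshev's inequality and Markov's inequality give, respectively,
\begin{equation}
\frac1{\sqrt n}\sum_j\psi_j^0\xrightarrow{d}U,\qquad \frac1n\sum_j\psi_j^0(\psi_j^0)'\xrightarrow{p}\Sigma,\qquad \max_j|\psi_j^0|=o_p(\sqrt n), \label{three}
\end{equation}
with $U\sim N(0,\Sigma)$. From here on we do not use normality.

Lemma \ref{l2} and \eqref{three} give $\sum_j\psi_j=O_p(\sqrt n)$, so $\psi_{n+1}=O_p(a_n/\sqrt n)=o_p(\sqrt n)$. Put $\psi_{n+1}^0=0$. Then Lemma \ref{l2} yields
\[
\sum_{j=1}^{n+1}(\psi_j-\psi_j^0)=o_p(\sqrt n),\qquad \sum_{j=1}^{n+1}|\psi_j-\psi_j^0|^2=o_p(n).
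\]
By the triangle and Cauchy--Schwarz inequalities, all three statements in \eqref{three} therefore hold for $\psi_1,\dots,\psi_{n+1}$ too. Apply Lemma \ref{l3} to these vectors. The matrix $V$ is invertible with probability tending to one, and $V^{-1}S=O_p(n^{-1/2})$, so $\tau=o_p(1)$. Consequently,
\begin{equation}
W^*(\beta)=S'V^{-1}S+o_p(1)\xrightarrow{d}U'\Sigma^{-1}U. \label{limit}
\end{equation}
For $U\sim N(0,\Sigma)$, this limit is $\chi_k^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Put $\mu=\pi^{-1}\int_0^\pi h(\lambda)\,d\lambda$. It suffices to prove \eqref{three} with $U\sim N(0,\Sigma+\frac\kappa2\mu\mu')$, for then \eqref{limit} follows as before. Indeed, the last coordinate of $h$ is the constant $\sigma^{-2}$, so $\mu$ is $\sigma^2$ times the last column of $\Sigma$, and $\mu'\Sigma^{-1}\mu=\sigma^4\Sigma_{kk}=1$. The covariance matrix of $\Sigma^{-1/2}U$ thus has eigenvalues $1,\dots,1,1+\kappa/2$, which gives the stated limit. Its mean is $k+\kappa/2$, so it is $\chi_k^2$ exactly when $\kappa=0$.

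For the first statement in \eqref{three}, put $L_n(f)=n^{-1/2}\sum_jf(\omega_j)(|u_j|^2-1)$. By the Cram\'er--Wold device, we need
\begin{equation}
L_n(f)\xrightarrow{d}N\Big(0,\ \frac1\pi\int_0^\pi f^2+\frac\kappa2\Big(\frac1\pi\int_0^\pi f\Big)^2\Big) \label{clt}
\end{equation}
for each linear combination $f$ of the coordinates of $h$. For any cosine polynomial $P$, \eqref{key} gives $\limsup\E L_n(f-P)^2\le C\int_0^\pi(f-P)^2$. Such polynomials are dense in $L^2(0,\pi)$, and the variance in \eqref{clt} is continuous on that space. So it suffices to prove \eqref{clt} for $f(\lambda)=\sum_{m=0}^\ell f_m\cos m\lambda$.

Define $u_j$ by the same formula for $0\le j<T$. Then $\sum_{j=0}^{T-1}|u_j|^2\cos m\omega_j=\sum_{t=1}^T\eps_t\eps_{t-m}$, with indices taken modulo $T$. Pair $j$ with $T-j$. The frequencies $0$ and $\pi$ and the terms that wrap around contribute $O_p(1)$, so
\[
2\sqrt n\,L_n(f)=\sum_{t=1}^T\eta_t+O_p(1),\qquad \eta_t=f_0(\eps_t^2-1)+\sum_{m=1}^\ell f_m\eps_t\eps_{t-m}.
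\]
The $\eta_t$ are strictly stationary, $\ell$-dependent, centered and uncorrelated, with variance $v=(2+\kappa)f_0^2+\sum_{m\ge1}f_m^2$. The central limit theorem for such sequences (Brockwell and Davis, 1991, Theorem 6.4.2) gives $T^{-1/2}\sum_t\eta_t\xrightarrow{d}N(0,v)$. Since $T/(4n)\to1/2$, this is \eqref{clt}.

For the other two statements, put $y_j=(|u_j|^2-1)^2$. Expanding the fourth moment gives $\E|u_j|^4=2+\kappa/T$, so $\E y_j=1+\kappa/T$. Take any sequences of distinct indices $j,l\le n$. The real and imaginary parts of $u_j$ and $u_l$ are uncorrelated linear forms in the $\eps_t$, with variance $1/2$ and coefficients at most $T^{-1/2}$ in modulus. By Lindeberg's theorem, $(y_j,y_l)$ converges in law to two independent copies of $Y=(X-1)^2$, where $X$ is standard exponential. Note that $\E Y=1$. Hence, for fixed $M$ and uniformly in $j\ne l$,
\[
\E(y_j\wedge M)\to\E(Y\wedge M),\qquad \Cov(y_j\wedge M,\,y_l\wedge M)\to0,\qquad \E(y_j-M)^+\to\E(Y-M)^+,
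\]
the last by subtracting the first from $\E y_j\to\E Y$. By \eqref{h} and Chebyshev's inequality,
\[
\frac1n\sum_j(y_j\wedge M)h_jh_j'\xrightarrow{p}\E(Y\wedge M)\,\Sigma .
\]
The left side differs in norm from $n^{-1}\sum_j\psi_j^0(\psi_j^0)'$ by at most $G=n^{-1}\sum_j|h_j|^2(y_j-M)^+$, and $\limsup\E G\le C\,\E(Y-M)^+$. Moreover, $n^{-1}\max_j|\psi_j^0|^2\le CMn^{-1}\ln^2T+G$. Letting $T\to\infty$ and then $M\to\infty$ completes the proof of \eqref{three}.
\end{proof}

\section*{References}
{\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Brockwell, P. J. and Davis, R. A. (1991). \emph{Time Series: Theory and Methods}, 2nd ed. Springer.
\item Chen, J., Variyath, A. M. and Abraham, B. (2008). Adjusted empirical likelihood and its properties. \emph{J. Comput. Graph. Statist.} 17, 426--443.
\item Fox, R. and Taqqu, M. S. (1986). Large-sample properties of parameter estimates for strongly dependent stationary Gaussian time series. \emph{Ann. Statist.} 14, 517--532.
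\item Giraitis, L. and Koul, H. L. (2013). On asymptotic distributions of weighted sums of periodograms. \emph{Bernoulli} 19, 2389--2413.
\item Giraitis, L., Koul, H. L. and Surgailis, D. (2012). \emph{Large Sample Inference for Long Memory Processes}. Imperial College Press.
\item Hannan, E. J. (1973). The asymptotic theory of linear time-series models. \emph{J. Appl. Probab.} 10, 130--145.
\item Hjort, N. L., McKeague, I. W. and Van Keilegom, I. (2009). Extending the scope of empirical likelihood. \emph{Ann. Statist.} 37, 1079--1111.
\item Hurvich, C. M. and Beltrao, K. I. (1993). Asymptotics for the low-frequency ordinates of the periodogram of a long-memory time series. \emph{J. Time Ser. Anal.} 14, 455--472.
\item Monti, A. C. (1997). Empirical likelihood confidence regions in time series models. \emph{Biometrika} 84, 395--405.
\item Namkoong, H. (2026). Empirical likelihood for directionally differentiable functionals. arXiv:2603.27743.
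\item Nordman, D. J. and Lahiri, S. N. (2006). A frequency domain empirical likelihood for short- and long-range dependence. \emph{Ann. Statist.} 34, 3019--3050.
\item Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. \emph{Biometrika} 75, 237--249.
\item Owen, A. B. (1990). Empirical likelihood ratio confidence regions. \emph{Ann. Statist.} 18, 90--120.
\item Owen, A. B. (2001). \emph{Empirical Likelihood}. Chapman \& Hall/CRC.
\item Peng, H. and Schick, A. (2013). Empirical likelihood approach to goodness of fit testing. \emph{Bernoulli} 19, 954--981.
\item Piyadi Gamage, R. D., Ning, W. and Gupta, A. K. (2016). Adjusted empirical likelihood for long-memory time series models. arXiv:1604.06170.
\item Robinson, P. M. (1995a). Log-periodogram regression of time series with long range dependence. \emph{Ann. Statist.} 23, 1048--1072.
\item Robinson, P. M. (1995b). Gaussian semiparametric estimation of long range dependence. \emph{Ann. Statist.} 23, 1630--1661.
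\item Whittle, P. (1953). Estimation and information in stationary time series. \emph{Ark. Mat.} 2, 423--434.
\item Yau, C. Y. (2012). Empirical likelihood in long-memory time series models. \emph{J. Time Ser. Anal.} 33, 269--275.
\end{list}}

\end{document}
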